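# Necessary and Sufficient Conditions for Slack-Variable Reformulations of Complementarity Systems to Detect the Aubin Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jelitte proved that the solution mapping of a smooth complementarity system has the Aubin property if and only if the slack-variable reformulation built on the minimum function is metrically regular. We determine all continuous C-mappings, componentwise or not, that can replace the minimum in this theorem. For $n$ variables and $m$ complementarity pairs, the answer is one condition for $n=m$ and another for all $n>m$. For locally Lipschitz C-mappings, these conditions are rigid. If $n>m$ and at least two pairs are degenerate, every level set of every blow-up of the C-mapping must be a union of translates of the linearized complementarity set. For Lipschitz, positively homogeneous, and metrically regular C-mappings, this property at the origin is also sufficient. Finally, if the squared norm of a C-mapping is continuously differentiable, then metric regularity of the reformulation forces a Clarke-type rank condition. For $n>m$ and at least two degenerate pairs, that condition is strictly stronger than the Aubin property.

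**Keywords:** Complementarity System · C-Mapping · Aubin Property · Metric Regularity · Rigidity · Merit Function · Strong Regularity

## 1 Introduction

Let $g,h:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and let $u^*$ solve the complementarity system

$$g(u)\ge0,\qquad h(u)\ge0,\qquad g(u)^\top h(u)=0.\tag{1}$$

We group the coordinates of $x=(y,z)\in\mathbb R^m\times\mathbb R^m$ into *blocks* $x_i=(y_i,z_i)\in\mathbb R^2$, and put

$$F:=(g,h),\qquad \Lambda:=(\mathbb R_+\times\{0\})\cup(\{0\}\times\mathbb R_+),\qquad \Gamma:=\{x\mid x_i\in\Lambda\ \forall i\}.$$

Then (1) reads $F(u)\in\Gamma$. Its behavior under perturbations is described by the solution mapping

$$\Sigma(p):=\{u\mid F(u)+p\in\Gamma\},\qquad p\in\mathbb R^{2m}.$$

Newton-type methods [7,8,11] are commonly applied to the slack-variable reformulation

$$\Phi(u,x):=\begin{pmatrix}F(u)-x\\ \psi(x)\end{pmatrix}=0.\tag{2}$$

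Here $\psi$ is a *C-mapping*. In this paper, this means any continuous mapping $\psi:\mathbb R^{2m}\to\mathbb R^m$ with $\psi^{-1}(0)=\Gamma$. We call $\psi$ *componentwise* if $\psi_i(x)=\varphi_i(x_i)$ for all $i$. The best-known choices of $\varphi_i$ are the minimum and the Fischer–Burmeister function [10]. We write $x^*:=F(u^*)$ and $\xi^*:=(u^*,x^*)$.

With $\mathbb B$ denoting the closed Euclidean unit ball, $\Sigma$ has the *Aubin property* at $0$ for $u^*$ if there are $\varepsilon,c>0$ such that

$$\Sigma(p)\cap(u^*+\varepsilon\mathbb B)\subset\Sigma(p')+c\|p-p'\|\mathbb B\qquad\forall p,p'\in\varepsilon\mathbb B.$$

A continuous mapping $f$ is *metrically regular* at $\bar w$ if, for some $c>0$,

$$\operatorname{dist}[w,f^{-1}(\zeta)]\le c\|f(w)-\zeta\|\qquad\text{for all }(w,\zeta)\text{ near }(\bar w,f(\bar w)).$$

For $\psi(y,z)=\min\{y,z\}$, Jelitte [13, Theorem 3] proved that

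$$\Sigma\text{ has the Aubin property at }0\text{ for }u^*\iff\Phi\text{ is metrically regular at }\xi^*.\tag{3}$$

It is pointed out in [13] that (3) depends on the choice of $\psi$, but the admissible choices are not identified. The error bounds studied there are insensitive to this choice. Indeed, if $\psi$ is Lipschitz near $x^*$ and metrically regular there, then $\|\psi(\cdot)\|$ is locally comparable to $\operatorname{dist}[\cdot,\Gamma]$.

For nonlinear complementarity problems (NCPs), where $n=m$ and $g$ is the identity, more is known. The Aubin property then coincides with strong regularity [5]. The latter has been related to nonsingularity of generalized Jacobians for particular C-functions and classes of them, see [9,12] and [16, Chapter 9]. We are not aware of an earlier description of all C-mappings for which (3) holds, even for $n=m$. To give one, we use the following notion.

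**Definition 1.** A C-mapping $\psi$ is *$n$-faithful* at $x^*\in\Gamma$ if (3) holds for every continuously differentiable $F:\mathbb R^n\to\mathbb R^{2m}$ and every $u^*$ with $F(u^*)=x^*$.

In Sect. 2, we characterize $n$-faithfulness for every $n$ by means of normals to the level sets of $\psi$ (Theorem 1). This extends (3) to the largest possible class of C-mappings. Sect. 3 contains the central result, a rigidity theorem for locally Lipschitz C-mappings (Theorem 2). For Lipschitz and positively homogeneous $\psi$, and $n>m\ge2$, it shows that (3) holds for all systems exactly when $\psi$ is metrically regular and its level sets are unions of translates of $\Gamma$ (Theorem 3). In Sect. 4, a topological argument shows that a smooth merit function $\|\psi\|^2$ is incompatible with $n$-faithfulness if $n>m$ and at least two blocks of $x^*$ vanish. In Sect. 5, we extend the result on strong regularity in [13, Theorem 4] to all square systems and all faithful C-mappings that are componentwise and locally Lipschitz.

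## 2 Metric Regularity for Arbitrary C-Mappings

We write $N_S$, $D^*$, and $\partial$ for Mordukhovich's normal cone, coderivative, and subdifferential, and refer to [17] for their calculus. Recall that a normal is a limit of regular (Fréchet) normals at nearby points of the set. By Mordukhovich's criterion [17, Theorem 9.43], a continuous mapping $f$ is metrically regular at $\bar w$ if and only if $0\in D^*f(\bar w)(\sigma)$ implies $\sigma=0$.

Fix $x^*\in\Gamma$, and let $I_0:=\{i\mid x_i^*=0\}$ be the set of *degenerate* indices. Near $x^*$, the set $\Gamma$ coincides with $x^*+T$, where $T:=T_1\times\dots\times T_m$. Here $T_i:=\Lambda$ for $i\in I_0$, and otherwise $T_i$ is the coordinate axis containing $x_i^*$. For $i\notin I_0$, put $M_i:=C_i:=T_i^\perp$. For $i\in I_0$, put

$$M_i:=\mathbb R^2_-\cup\{(\eta,\nu)\mid\eta\nu=0\},\qquad C_i:=\{(\eta,\nu)\mid\eta\nu\ge0\}.$$

Let $M:=M_1\times\dots\times M_m=N_\Gamma(x^*)$ and $C:=C_1\times\dots\times C_m$. Then $M\cup(-M)\subset C$. A vector of $C$ lies outside $M\cup(-M)$ precisely if it has a block with two positive entries and a block with two negative entries. Hence, the inclusion is strict if and only if $|I_0|\ge2$.

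It is well known (see [13, Theorem 3]) that $\Sigma$ has the Aubin property at $0$ for $u^*$ if and only if

$$\ker F'(u^*)^\top\cap M=\{0\}.\tag{4}$$

We also need the Clarke-type condition

$$\ker F'(u^*)^\top\cap C=\{0\},\tag{5}$$

which is the Mangasarian–Fromovitz condition of [15].

Let $S(x):=\psi^{-1}(\psi(x))$ be the level set of $\psi$ through $x$, and define

$$K:=\{\lambda\mid\exists x^k\to x^*,\ \exists\lambda^k\to\lambda:\ \lambda^k\in N_{S(x^k)}(x^k)\ \forall k\}.$$

This is a closed cone, and it does not change if only regular normals $\lambda^k$ are admitted. Since $S(x^*)=\Gamma$, we have $M\subset K$. The coderivative computation for $\Phi$ in the next proof follows the proof of [13, Theorem 3].

**Lemma 1.** *If $\psi$ is metrically regular at $x^*$, then $K=\bigcup_\sigma D^*\psi(x^*)(\sigma)$. Moreover, the following statements are equivalent:*

1. *$\Phi$ is metrically regular at $\xi^*$.*
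2. *$\psi$ is metrically regular at $x^*$, and $\ker F'(u^*)^\top\cap K=\{0\}$.*

*Proof.* If $(\lambda,-\sigma)$ is a regular normal to $\operatorname{gph}\psi$ at $(x,\psi(x))$, then $\lambda$ is a regular normal to $S(x)$ at $x$. Passing to limits gives $D^*\psi(x^*)(\sigma)\subset K$ for all $\sigma$.

Now let $\psi$ be metrically regular at $x^*$, and take $x^k\to x^*$ and $\lambda^k\to\lambda$ as in the definition of $K$. For large $k$, the mapping $\psi$ is metrically regular at $x^k$. Thus, $\operatorname{gph}\psi$ has no nonzero normal of the form $(0,\sigma)$ at $(x^k,\psi(x^k))$. This is the qualification condition of the intersection rule [17, Theorem 6.42] for

$$S(x^k)\times\{\psi(x^k)\}=\operatorname{gph}\psi\cap\big(\mathbb R^{2m}\times\{\psi(x^k)\}\big).$$

The rule provides $\sigma^k$ with $\lambda^k\in D^*\psi(x^k)(\sigma^k)$. If $\{\sigma^k\}$ were unbounded, division by $\|\sigma^k\|$ would lead to $0\in D^*\psi(x^*)(\sigma)$ with $\|\sigma\|=1$, which is impossible. Therefore, $\lambda\in D^*\psi(x^*)(\sigma)$ for a cluster point $\sigma$ of $\{\sigma^k\}$. This proves the formula for $K$.

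The mapping $\Phi$ is the sum of a continuously differentiable mapping and $(u,x)\mapsto(0,\psi(x))$. By [17, Exercise 10.43],

$$D^*\Phi(\xi^*)(\lambda,\sigma)=\{(F'(u^*)^\top\lambda,\ v-\lambda)\mid v\in D^*\psi(x^*)(\sigma)\}.$$

Thus, statement 1 means that

$$F'(u^*)^\top\lambda=0,\quad\lambda\in D^*\psi(x^*)(\sigma)\quad\Longrightarrow\quad\lambda=0,\ \sigma=0.$$

The case $\lambda=0$ of this implication is metric regularity of $\psi$ at $x^*$. Given the latter, the case $\lambda\ne0$ amounts to $\ker F'(u^*)^\top\cap K=\{0\}$. □

The next fact is essentially known, cf. [5]. We include a proof, which uses a standard determinant argument, cf. [18].

**Lemma 2.** *If $n=m$, then (4) and (5) are equivalent.*

*Proof.* Since $M\subset C$, it suffices to derive (5) from (4). Let $Q$ be the face of $[0,1]^m$ consisting of all $\tau$ with $(\tau_i,1-\tau_i)\in C_i$ for every $i$. Let $B(\tau)$ be the square matrix with rows $\tau_ig_i'(u^*)+(1-\tau_i)h_i'(u^*)$. The nonzero elements of $C$ are the vectors $\lambda$ with blocks $\sigma_i(\tau_i,1-\tau_i)$, where $\tau\in Q$ and $\sigma\ne0$. They satisfy $F'(u^*)^\top\lambda=B(\tau)^\top\sigma$.

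If at most one $\tau_i$ lies in $(0,1)$, then $\lambda\in M\cup(-M)$. By (4), the function $\det B$ therefore has no zero at the vertices or on the edges of $Q$. So it has the same sign at all vertices. Since $\det B$ is affine in each $\tau_i$, its values on $Q$ are convex combinations of its values at the vertices. Hence, it has no zero on $Q$, and (5) follows. □

We can now describe the C-mappings for which (3) is valid.

**Theorem 1.** *For every C-mapping $\psi$ and every $x^*\in\Gamma$, the following hold:*

1. *In (3), the implication from right to left is always true.*
2. *$\psi$ is $m$-faithful at $x^*$ if and only if $\psi$ is metrically regular at $x^*$ and $K\subset C$.*
3. *For any $n>m$, the mapping $\psi$ is $n$-faithful at $x^*$ if and only if $\psi$ is metrically regular at $x^*$ and $K\subset M\cup(-M)$.*

*Proof.* Statement 1 follows from Lemma 1 and $M\subset K$. Sufficiency in statement 2 follows from Lemmas 1 and 2. Sufficiency in statement 3 follows from Lemma 1, because $\ker F'(u^*)^\top$ is a subspace.

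For necessity, let $\psi$ be $n$-faithful at $x^*$ for some $n\ge m$. Consider a subspace $Z\subset\mathbb R^{2m}$ with

$$\dim Z\ge2m-n,\qquad Z\cap M=\{0\}.\tag{6}$$

Choose $A\in\mathbb R^{2m\times n}$ with range $Z^\perp$. Then $F(u):=x^*+Au$ satisfies (4) at $u^*=0$. By faithfulness and Lemma 1, the mapping $\psi$ is metrically regular at $x^*$, and $Z\cap K=\{0\}$. It remains to construct suitable subspaces.

Let $d^j$ have the $j$-th block $(1,-1)$ and all other blocks zero. No nontrivial linear combination of the $d^j$ lies in $M$. So their span satisfies (6), and $\psi$ is metrically regular at $x^*$.

If $\lambda\notin C$, pick $i$ with $\lambda_i\notin C_i$, and let $Z$ be spanned by $\lambda$ and all $d^j$ with $j\ne i$. Then $\dim Z=m$. Any combination in which $\lambda$ has a nonzero coefficient has its $i$-th block outside $C_i\supset M_i$. Thus, (6) holds, and $\lambda\notin K$. This gives $K\subset C$.

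Finally, let $n>m$ and $\lambda\in C\setminus(M\cup(-M))$. Pick a block $\lambda_i$ with positive entries and a block $\lambda_l$ with negative entries. Let $Z$ be spanned by $\lambda$ and all $d^j$ with $j\notin\{i,l\}$. Then $\dim Z=m-1\ge2m-n$. In any combination in which $\lambda$ has a nonzero coefficient, one of the blocks $i,l$ has two positive entries. Again (6) holds, and $\lambda\notin K$. □

The case $n<m$ is trivial. Since $M$ contains an $m$-dimensional subspace, (4) then always fails, and by statement 1 both sides of (3) are false.

The level sets of the minimum are the translates $(\zeta,\zeta)+\Gamma$. Hence, the minimum is metrically regular and has $K=M$, so that Theorem 1 contains Jelitte's equivalence. We show next that, for $n>m$, this translation structure is forced to first order on every faithful, locally Lipschitz C-mapping, provided that $|I_0|\ge2$.

## 3 Rigidity of Faithful C-Mappings

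In this section, $\psi$ is Lipschitz continuous near $x^*$. A *blow-up* of $\psi$ at $x^*$ is a locally uniform limit $\bar\psi$ of mappings

$$\psi^k(x):=\psi(x^*+\tau_kx)/\tau_k,\qquad\tau_k\searrow0.$$

Blow-ups exist by the Arzelà–Ascoli theorem. If $\psi$ is directionally differentiable at $x^*$, the only blow-up is $\psi'(x^*;\cdot)$. We fix a blow-up $\bar\psi$ and write $S_\zeta:=\bar\psi^{-1}(\zeta)$.

A *nonincreasing curve* is a set

$$G=\{(y,z)\in\mathbb R^2\mid y+z=\gamma(y-z)\},$$

where $\gamma:\mathbb R\to\mathbb R$, the *profile* of $G$, is Lipschitz with constant $1$. The set $\Lambda$ has the profile $|t|$, and the two axes have the profiles $\pm t$. A *sheet* is a product $G_1\times\dots\times G_m$ of nonincreasing curves.

**Lemma 3.** *Let $\psi$ be metrically regular at $x^*$. Then $\bar\psi$ is Lipschitz on $\mathbb R^{2m}$, we have $S_0=T$, and there is $c>0$ with*

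$$\operatorname{dist}[x,S_\zeta]\le c\|\bar\psi(x)-\zeta\|\qquad\forall x\in\mathbb R^{2m},\ \forall\zeta\in\mathbb R^m.\tag{7}$$

*Moreover, $N_{S_\zeta}(x)\subset K$ for all $\zeta$ and all $x\in S_\zeta$.*

*Proof.* The rescaling preserves the Lipschitz constant and the constant $c$ of metric regularity. Thus, $\bar\psi$ is Lipschitz. Moreover, for fixed $x,\zeta$ and large $k$, the set $S_\zeta^k:=(\psi^k)^{-1}(\zeta)$ contains a point within distance $c\|\psi^k(x)-\zeta\|$ of $x$. By locally uniform convergence, cluster points of sequences $x^k\in S^k_\zeta$ belong to $S_\zeta$. This proves (7), and also the Painlevé–Kuratowski convergence $S^k_\zeta\to S_\zeta$. In particular, $S_0=\lim(\Gamma-x^*)/\tau_k=T$.

Under this convergence, every $\lambda\in N_{S_\zeta}(x)$ is, along a subsequence, a limit of normals $\lambda^k$ to $S^k_\zeta$ at points $x^k\to x$ [17, Exercise 6.18]. Each $\lambda^k$ is a normal to a level set of $\psi$ at $x^*+\tau_kx^k$, and these points tend to $x^*$. Hence, $\lambda\in K$. □

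Applying (7) with the level $0$ gives

$$\operatorname{dist}[x,T]\le c\|\zeta\|\qquad\forall x\in S_\zeta.\tag{8}$$

Consequently, any translate of $T$ contained in $S_\zeta$ can be written as

$$a+T\quad\text{with}\quad\|a\|_\infty\le c\|\zeta\|.\tag{9}$$

For $i\in I_0$, this is seen by going to infinity along the two legs of $a_i+\Lambda$. For $i\notin I_0$, one chooses $a_i\in T_i^\perp$.

The next proof uses the proximal aiming technique of control theory [3, Section 4.2].

**Lemma 4.** *Let $\psi$ be metrically regular at $x^*$, and let $K\subset C$. For every $x$ and every $i$, there is a nonincreasing curve $G\ni x_i$ such that $\bar\psi$ is constant on*

$$\{x_1\}\times\dots\times\{x_{i-1}\}\times G\times\{x_{i+1}\}\times\dots\times\{x_m\}.$$

We call such a curve an *$i$-curve at $x$*.

*Proof.* Let $S$ be the level set of $\bar\psi$ through $x$, and fix $\tau>0$. Take any $w\in\mathbb R^{2m}$ and a nearest point $\bar w\in S$. By Lemma 3, we have $w-\bar w\in N_S(\bar w)\subset C$. So the $i$-th block $(\eta,\nu)$ of $w-\bar w$ satisfies $\eta\nu\ge0$, and therefore $\eta\le0$ or $-\nu\le0$. Hence, there is a vector $d$, with $i$-th block $(1,0)$ or $(0,-1)$ and all other blocks zero, such that $d^\top(w-\bar w)\le0$. It follows that

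$$\operatorname{dist}[w+\tau d,S]^2\le\operatorname{dist}[w,S]^2+\tau^2.$$

Starting from $x$ and repeating this step, we obtain an infinite polygonal path along which only the $i$-th block changes. Each step increases $y_i-z_i$ by $\tau$, and $y_i+z_i$ is a $1$-Lipschitz function of $y_i-z_i$ along the path. The $j$-th vertex has squared distance at most $j\tau^2$ from $S$. As long as $y_i-z_i$ has increased by at most $R$, the path therefore stays within distance $\sqrt{R\tau}+\tau$ of $S$.

Letting $\tau\searrow0$, the Arzelà–Ascoli theorem yields one half of the desired curve. The other half is obtained in the same way from the directions $(-1,0)$ and $(0,1)$. □

The curves of Lemma 4 might branch, and the $i$-curves might vary with the other blocks. The following lemma excludes both for almost all levels.

**Lemma 5.** *Under the assumptions of Lemma 4, for almost every $\zeta\in\mathbb R^m$, the set $S_\zeta$ is a union of finitely many pairwise disjoint sheets.*

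*Proof.* For $t\in\mathbb R^m$, let $E_t:=\{(y,z)\mid y-z=t\}$. This is an affine subspace of dimension $m$. Since $|y_i+z_i|=|y_i-z_i|$ holds on $T$, estimate (8) shows that $S_\zeta\cap E_t$ is bounded. By the area formula [6, Section 3.3], under a Lipschitz mapping $\mathbb R^m\to\mathbb R^m$, almost every point has only finitely many preimages in a given ball. We apply this to the restrictions of $\bar\psi$ to $E_t$, for $t\in\mathbb Q^m$, and to countably many balls. It follows that, for almost every $\zeta$, all the sets $S_\zeta\cap E_t$ with $t\in\mathbb Q^m$ are finite. Fix such a $\zeta$, and put $S:=S_\zeta$.

For an index $i$ and $r\in\mathbb Q$, let

$$V_i(r):=\{y_i+z_i\mid(y,z)\in S,\ y_i-z_i=r\}.$$

By moving successively along $j$-curves for all $j\ne i$, we can bring any point of $S$ to a point of $S$ with the same $i$-th block and with $y_j=z_j$ for all $j\neq i$. So every value in $V_i(r)$ is attained on $S\cap E_{re_i}$, where $e_i$ is the $i$-th unit vector. Thus, $V_i(r)$ is finite.

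We claim that the $i$-curve at $x\in S$ is unique. Otherwise, there are two such curves whose profiles $\gamma,\tilde\gamma$ agree at $t_0:=y_i-z_i$ and satisfy $\gamma(r)<\tilde\gamma(r)$ for some $r\in\mathbb Q$. Take any $s\in(\gamma(r),\tilde\gamma(r))$. Let $\hat x$ arise from $x$ by replacing the $i$-th block with $\frac12(s+r,s-r)$. By Lemma 4, there is an $i$-curve at $\hat x$, and its profile satisfies $\hat\gamma(r)=s$. If $\hat\gamma(t_0)\le\gamma(t_0)$, then $\hat\gamma-\gamma$ has a zero. Otherwise, $\hat\gamma-\tilde\gamma$ has a zero. In both cases, the new curve meets one of the two given curves, whence $\bar\psi(\hat x)=\zeta$. So $V_i(r)$ contains the interval $(\gamma(r),\tilde\gamma(r))$, a contradiction.

Denote the profile of the unique $i$-curve at $x\in S$ by $\gamma_i^x$. Let $x^k\to x$ in $S$. By the Arzelà–Ascoli theorem, each subsequence of $\{\gamma_i^{x^k}\}$ has a locally uniformly convergent subsequence. Since $S$ is closed, the limit is the profile of an $i$-curve at $x$, and so it equals $\gamma_i^x$. Thus, for $r\in\mathbb Q$, the function $x\mapsto\gamma_i^x(r)$ is continuous on $S$. Its values lie in the finite set $V_i(r)$, so it is constant on each connected component $P$ of $S$.

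As $\mathbb Q$ is dense, all points of $P$ have the same $i$-curve $G_i$. In particular, $P\subset G_1\times\dots\times G_m$. Conversely, the curves are connected, so replacing the $i$-th block of a point of $P$ by any point of $G_i$ gives a point of $P$. Doing this for $i=1,\dots,m$ shows that $P=G_1\times\dots\times G_m$. Finally, every sheet meets $E_0$, and $S\cap E_0$ is finite. Hence, $S$ has finitely many components. □

This leads to the rigidity theorem.

**Theorem 2.** *Let the C-mapping $\psi$ be Lipschitz continuous near $x^*$, and let $\bar\psi$ be a blow-up of $\psi$ at $x^*$.*

1. *If $\psi$ is $m$-faithful at $x^*$, then every level set of $\bar\psi$ is a union of sheets.*
2. *If $\psi$ is $n$-faithful at $x^*$ for some $n>m$, and $|I_0|\ge2$, then every level set of $\bar\psi$ is a union of translates of $T$.*

*In both cases, the union is finite and disjoint for almost every level.*

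*Proof.* By Theorem 1, Lemmas 3–5 apply in both cases. Call $\zeta$ *generic* if the conclusion of Lemma 5 holds for $\zeta$.

We first prove statement 2 for generic $\zeta$. Let $P=G_1\times\dots\times G_m$ be one of the sheets forming $S_\zeta$, and let $\gamma_i$ be the profile of $G_i$. These sheets are closed, disjoint, and finite in number, so $S_\zeta$ coincides with $P$ near every $x\in P$. By the product rule [17, Proposition 6.41], Lemma 3, and Theorem 1,

$$N_{G_1}(x_1)\times\dots\times N_{G_m}(x_m)\subset M\cup(-M)\qquad\forall x\in P.\tag{10}$$

Wherever $\gamma_i$ is differentiable, $(1-\gamma_i',1+\gamma_i')$ is a normal to $G_i$. For $i\notin I_0$, this vector lies in $T_i^\perp$ by (10). Hence, $\gamma_i'$ equals the slope of the profile of $T_i$ almost everywhere, and $G_i$ is a translate of $T_i$.

For $j\in I_0$, estimate (8) shows that $\gamma_j(t)-|t|$ is bounded. Thus, $\gamma_j$ has a global minimizer $t_j$, and $(-1,-1)$ is a normal to $G_j$ at the corresponding point. Now fix $i\in I_0$. Since there is $j\in I_0\setminus\{i\}$, inclusion (10) implies that no normal to $G_i$ has two positive entries. This has two consequences. First, $|\gamma_i'|=1$ almost everywhere. Second, $\gamma_i$ has no local maximizer, because such a point would produce the normal $(1,1)$.

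Being continuous and without local maximizers, $\gamma_i$ is nonincreasing to the left of $t_i$ and nondecreasing to the right of it. Together with $|\gamma_i'|=1$, this gives

$$\gamma_i(t)=\gamma_i(t_i)+|t-t_i|.$$

So $G_i$ is a translate of $\Lambda$, and $P$ is a translate of $T$.

Now let $\zeta$ and $x\in S_\zeta$ be arbitrary. Choose generic $\zeta^k\to\zeta$. By (7), there are $x^k\in S_{\zeta^k}$ with $x^k\to x$. Each $x^k$ lies on a sheet contained in $S_{\zeta^k}$. Along a subsequence, the profiles of these sheets converge locally uniformly. The limiting sheet contains $x$ and is contained in $S_\zeta$, which proves statement 1. In the setting of statement 2, the sheets are translates $a^k+T$, where $\{a^k\}$ can be taken bounded by (9). Any cluster point $a$ satisfies $x\in a+T\subset S_\zeta$. □

For positively homogeneous C-mappings, these necessary conditions become characterizations.

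**Theorem 3.** *Let the C-mapping $\psi$ be Lipschitz continuous and positively homogeneous. Then $\psi$ is $m$-faithful at $0$ if and only if it is metrically regular at $0$ and each of its level sets is a union of sheets. If $m\ge2$, the following statements are equivalent:*

1. *$\psi$ is $n$-faithful at $0$ for some $n>m$.*
2. *$\psi$ is $n$-faithful at every $x^*\in\Gamma$ for every $n$.*
3. *$\psi$ is metrically regular at $0$, and each of its level sets is a union of translates of $\Gamma$.*

*Proof.* At $x^*=0$, we have $\bar\psi=\psi$, $T=\Gamma$, and $|I_0|=m$. Thus, Theorems 1 and 2 give necessity in the first assertion, as well as 1 ⇒ 3. The implication 2 ⇒ 1 is trivial.

At each of its points, a nonincreasing curve has a tangent vector in $D:=\operatorname{conv}\{(1,0),(0,-1)\}$ and another one in $-D$. A vector $(\eta,\nu)$ with $\eta\nu<0$ has a positive inner product with all of $D$ or with all of $-D$, so it is not a regular normal to the curve. Moreover, a regular normal to a set at $x$ is a regular normal to any subset containing $x$. Hence, if all level sets are unions of sheets, then $K\subset C$ at $x^*=0$. Theorem 1 completes the proof of the first assertion.

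Assume statement 3. Lemma 3, applied at $0$, shows that $\psi$ is metrically regular everywhere and that (9) holds with $T=\Gamma$. Take $x^*\in\Gamma$, points $x^k\to x^*$, and regular normals $\lambda^k\to\lambda$ to $S(x^k)$ at $x^k$. Choose $a^k$ with $x^k\in a^k+\Gamma\subset S(x^k)$. Since $\psi(x^k)\to0$, we get $a^k\to0$ from (9). Therefore, $\lambda^k\in N_\Gamma(x^k-a^k)$ implies $\lambda\in N_\Gamma(x^*)$. So $K=M$ at $x^*$, and statement 2 follows from Lemma 1. □

Among componentwise homogeneous C-mappings, only rescalings of the minimum remain. Call $\varphi:\mathbb R^2\to\mathbb R$ a *rescaled minimum* if

$$\varphi(y,z)=\pm\min\{\alpha(y),\beta(z)\},$$

where $\alpha$ and $\beta$ vanish at $0$ and are linear with positive slope on each of the half-lines $\mathbb R_+$ and $\mathbb R_-$.

**Corollary 1.** *Let $n>m\ge2$, and let $\psi$ be componentwise, locally Lipschitz, and directionally differentiable at $0$. If $\psi$ is $n$-faithful at $0$, then every $\varphi_i'(0;\cdot)$ is a rescaled minimum. If $\psi$ is also positively homogeneous, then it is $n$-faithful at $0$ if and only if every $\varphi_i$ is a rescaled minimum.*

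*Proof.* Let $\psi$ be $n$-faithful at $0$, and put $\varphi:=\varphi_i'(0;\cdot)$. By Lemma 3, the function $\varphi$ is continuous and surjective, and its zero set is $\Lambda$. So it has opposite signs on the two components of $\mathbb R^2\setminus\Lambda$. After a change of sign, it is positive on the open positive quadrant.

By Theorem 2, the sets $\varphi^{-1}(1)$ and $\varphi^{-1}(-1)$ contain translates $a+\Lambda$ and $-b+\Lambda$, respectively. The signs of $\varphi$ force all entries of $a$ and $b$ to be positive. By homogeneity, $\varphi=\rho$ on $\rho a+\Lambda$ and $\varphi=-\rho$ on $-\rho b+\Lambda$ for all $\rho>0$. That is, $\varphi$ equals $\min\{y/a_1,z/a_2\}$ on $\mathbb R^2_+$ and $\min\{y/b_1,z/b_2\}$ elsewhere. This is a rescaled minimum.

Conversely, the level sets of a rescaled minimum are translates of $\Lambda$ by vectors that depend Lipschitz continuously on the level. Hence, statement 3 of Theorem 3 holds. □

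Without the componentwise structure, the class in Theorem 3 is considerably larger. Let $B\in\mathbb R^{m\times m}$ be a P-matrix. For each $(y,z)$, the equation

$$\min\{y-\zeta,\ z-B\zeta\}=0$$

is a linear complementarity problem with matrix $B$ in the unknown $y-\zeta$. It has a unique solution $\zeta=:\psi(y,z)$, which is Lipschitz in $(y,z)$, see [4]. This $\psi$ is positively homogeneous, and its level sets are $(\zeta,B\zeta)+\Gamma$. So (3) holds for it and for every system (1). An explicit instance with $m=2$ is

$$\psi(y,z)=\big(\min\{y_1,z_1\},\ \min\{y_2,\ z_2-\min\{y_1,z_1\}\}\big).$$

A level set can also consist of several translates. This happens for $m=2$ if the minimum is composed with the mapping of $\mathbb R^2$ that keeps the radius and doubles the polar angle.

## 4 C-Mappings with a Smooth Merit Function

A common reason for preferring other C-mappings to the minimum is that $\|\psi\|^2$ can be continuously differentiable, which helps to globalize Newton-type methods [8,9]. We now determine what this implies for the metric regularity of $\Phi$. The C-mapping need not be Lipschitz, homogeneous, or componentwise.

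Let $\partial_C$ denote Clarke's generalized gradient or Jacobian, and $\theta^\circ$ Clarke's directional derivative of a function $\theta$ [2]. We say that $\psi$ has a *regular merit function* at $x^*$ if, for some norm $|\cdot|$ on $\mathbb R^m$, the function $\theta:=|\psi(\cdot)|$ is locally Lipschitz and Clarke regular at all $x\notin\Gamma$ near $x^*$. Clarke regularity means that every element of $\partial_C\theta(x)$ is a regular subgradient. These requirements are met whenever $\|\psi\|^2$ is continuously differentiable near $x^*$.

The proof below combines the deformation technique for Lipschitz functions [1] with the saddle structure of linear functions on $\Gamma$, which is familiar from [14].

**Theorem 4.** *If the C-mapping $\psi$ is metrically regular at $x^*$ and has a regular merit function there, then $C\subset K\cup(-K)$.*

*Proof.* Since $K$ is closed, it suffices to consider $\lambda\in C$ such that no block $\lambda_i$ with $i\in I_0$ has a zero entry. Let $I_+$ consist of those $i\in I_0$ for which $\lambda_i$ has positive entries. If $I_+=\varnothing$, then $\lambda\in M\subset K$. So let $k:=|I_+|\ge1$, and suppose that neither $\lambda$ nor $-\lambda$ lies in $K$.

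We first construct a descent field for $\theta$ that is orthogonal to $\lambda$. Let $x\notin\Gamma$ be near $x^*$, and let $v\in\partial_C\theta(x)$. Since $v$ is a regular subgradient and $\theta$ is constant on $S(x)$, the vector $v$ is a regular normal to $S(x)$ at $x$. By metric regularity, there is $c>0$, independent of $x$, such that for small $\tau>0$ we find $x^\tau$ with

$$\psi(x^\tau)=(1-\tau)\psi(x),\qquad\|x^\tau-x\|\le c\tau\theta(x).$$

Then $-\tau\theta(x)=\theta(x^\tau)-\theta(x)\ge-c\tau\theta(x)\|v\|-o(\tau)$, whence $\|v\|\ge1/c$. Consequently, there are $\varepsilon,\kappa>0$ with

$$\operatorname{dist}[v,\mathbb R\lambda]\ge2\kappa\qquad\forall v\in\partial_C\theta(x),\ \forall x\in U\setminus\Gamma,\quad\text{where }U:=x^*+\varepsilon\mathbb B.$$

Indeed, otherwise a sequence of vectors $v/\|v\|$, taken at points tending to $x^*$, would converge to $\pm\lambda/\|\lambda\|$, and this limit would lie in $K$. We also take $\varepsilon$ so small that $\Gamma\cap U=(x^*+T)\cap U$.

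For $x\in U\setminus\Gamma$, the projection of $\partial_C\theta(x)$ onto $\lambda^\perp$ is a compact convex set at distance at least $2\kappa$ from $0$. By separation, some unit vector $d\in\lambda^\perp$ satisfies $\theta^\circ(x;d)\le-2\kappa$. The function $\theta^\circ$ is upper semicontinuous, and it is sublinear in the direction. A partition of unity therefore yields a smooth mapping $d:(\operatorname{int}U)\setminus\Gamma\to\lambda^\perp\cap\mathbb B$ with

$$\theta^\circ(x;d(x))\le-\kappa.\tag{11}$$

Next, we span a small disc whose boundary lies in $\Gamma$. For $\rho>0$, let $H:=\{x\mid\lambda^\top(x-x^*)=\rho\}$. Put $\pi(x):=(y_i-z_i)_{i\in I_+}\in\mathbb R^k$. For a unit vector $t=(t_i)_{i\in I_+}$, let $w(t)$ have the blocks $(\max\{t_i,0\},\max\{-t_i,0\})$ for $i\in I_+$, and zero blocks otherwise. Then $\lambda^\top w(t)>0$, and

$$q(t):=x^*+\frac{\rho\,w(t)}{\lambda^\top w(t)}\in\Gamma\cap H.$$

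Moreover, $\pi(q(t))$ is a positive multiple of $t$. Fix a unit vector $t^0$, and extend $q$ to the unit ball of $\mathbb R^k$ by $q(rt):=rq(t)+(1-r)q(t^0)$ for $r\in[0,1]$. The extension is continuous, takes values in $H$, and tends to $x^*$ uniformly as $\rho\searrow0$. We fix $\rho$ so small that

$$\max_t\|q(t)-x^*\|+\bar\tau<\varepsilon,\qquad\text{where }\bar\tau:=\max_t\theta(q(t))/\kappa.$$

If $x\in\Gamma\cap U$ and $\pi(x)=0$, then $x_i=0$ for all $i\in I_+$, and so $\lambda^\top(x-x^*)\le0$. Hence, $\pi$ has no zero on $\Gamma\cap H\cap U$. By compactness, there is $\delta>0$ such that

$$\pi(x)\ne0\qquad\text{for all }x\in H\cap U\text{ with }\theta(x)\le\delta.\tag{12}$$

Finally, we push the disc into the set in (12). Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\delta/2]$, and equal to $1$ on $[\delta,\infty)$. The vector field $\chi(\theta(x))d(x)$, extended by zero to $\Gamma$, is locally Lipschitz on $\operatorname{int}U$, has norm at most $1$, and is orthogonal to $\lambda$. Its trajectory from $q(t)$ therefore exists up to time $\bar\tau$ and stays in $H\cap U$. The endpoint $\tilde q(t)$ depends continuously on $t$.

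By (11), the function $\theta$ does not increase along trajectories, and it decreases at a rate of at least $\kappa$ while $\theta\ge\delta$. The choice of $\bar\tau$ gives $\theta(\tilde q(t))\le\delta$. By (12), the continuous mapping $\pi\circ\tilde q$ has no zero on the unit ball of $\mathbb R^k$. However, points of $\Gamma$ do not move, so $\pi(\tilde q(t))$ is a positive multiple of $t$ on the unit sphere. This contradicts Brouwer's theorem. □

**Corollary 2.** *Let the C-mapping $\psi$ have a regular merit function at $x^*$.*

1. *Metric regularity of $\Phi$ at $\xi^*$ implies (5).*
2. *If $|I_0|\ge2$, then $\psi$ is not $n$-faithful at $x^*$ for any $n>m$.*
3. *If $\psi$ is $m$-faithful at $x^*$, then, for every $n$, metric regularity of $\Phi$ at $\xi^*$ is equivalent to (5).*

*Proof.* Statement 1 follows from Lemma 1 and Theorem 4. If $\psi$ is $n$-faithful for some $n>m$, then Theorems 1 and 4 give $C\subset M\cup(-M)$, which means $|I_0|\le1$. In the setting of statement 3, the same theorems give $K\cup(-K)=C$, and Lemma 1 applies. □

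For an example, take $n=3$, $m=2$, $u^*=0$, and

$$g(u):=(u_1,u_2),\qquad h(u):=(u_3-u_1,u_3-u_2).$$

The kernel of $F'(0)^\top$ is spanned by the vector with blocks $(1,1)$ and $(-1,-1)$. Thus, (4) holds and (5) fails. The solution mapping of this linear system has the Aubin property, but no C-mapping with continuously differentiable $\|\psi\|^2$ makes (2) metrically regular at $\xi^*$.

## 5 Discussions for Square Systems and NCPs

We turn to the case $n=m$, which includes NCPs. The solution $u^*$ is *strongly regular* if $\Sigma$ has a single-valued Lipschitz localization around $(0,u^*)$. The mapping $\Phi$ is *CD-regular* at $\xi^*$ if all matrices in $\partial_C\Phi(\xi^*)$ are nonsingular. For NCPs and the minimum, both properties are equivalent to metric regularity of $\Phi$ [13, Theorem 4].

Sign conditions like (13) below are the classical means of deriving nonsingularity of Newton matrices from strong regularity, cf. [8,9,16]. The next theorem shows that such a condition is also necessary.

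**Theorem 5.** *A componentwise and locally Lipschitz C-mapping $\psi$ is $m$-faithful at $x^*$ if and only if, for every $i$,*

$$\partial_C\varphi_i(x_i^*)\ \text{ or }\ -\partial_C\varphi_i(x_i^*)\ \text{ is contained in }\ (C_i\cap\mathbb R^2_+)\setminus\{0\}.\tag{13}$$

*In this case, the following statements are equivalent for $n=m$:*

1. *$\Sigma$ has the Aubin property at $0$ for $u^*$.*
2. *$u^*$ is strongly regular.*
3. *$\Phi$ is metrically regular at $\xi^*$.*
4. *$\Phi$ is CD-regular at $\xi^*$.*

*Proof.* By scalarization and separability [17, Propositions 9.24 and 10.5],

$$D^*\psi(x^*)(\sigma)=\prod_{i=1}^m\partial(\sigma_i\varphi_i)(x_i^*)\subset\prod_{i=1}^m\sigma_i\,\partial_C\varphi_i(x_i^*).\tag{14}$$

If (13) holds, then (14) and Lemma 1 show that $\psi$ is metrically regular at $x^*$ and $K\subset C$. So $\psi$ is $m$-faithful by Theorem 1.

Conversely, let $\psi$ be $m$-faithful at $x^*$, and put $\varphi:=\varphi_i$. By Theorem 1, Lemma 1, and (14) with $\sigma=\pm e_i$, both sets $\partial(\pm\varphi)(x_i^*)$ lie in $C_i\setminus\{0\}$. Hence, they contain no vector orthogonal to $\mathbf 1:=(1,1)$. By outer semicontinuity and local boundedness, the same is true of $\partial(\pm\varphi)(w)$ for all $w$ in an open disc $W$ around $x_i^*$.

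Fermat's rule and the chain rule [17, Theorem 10.6] now show that $\varphi$ has no local extremum along any open segment in $W$ parallel to $\mathbf 1$. Therefore, $\varphi(w+\tau\mathbf 1)-\varphi(w)\ne0$ whenever $\tau>0$ and $w,\,w+\tau\mathbf 1\in W$. The set of such pairs $(w,\tau)$ is convex, so this difference has a constant sign. After replacing $\varphi$ by $-\varphi$ if necessary, the sign is positive. Then $\mathbf 1^\top v\ge0$ for all $v\in\partial_C\varphi(x_i^*)$, and it follows that

$$\partial\varphi(x_i^*)\subset(C_i\cap\mathbb R^2_+)\setminus\{0\}.$$

The set on the right is convex, and $\partial_C\varphi(x_i^*)=\operatorname{conv}\partial\varphi(x_i^*)$. This proves (13).

Now let (13) hold and $n=m$. Statements 1 and 3 are equivalent by faithfulness, and 2 ⇒ 1 is trivial. If statement 1 holds, then so does (5) by Lemma 2. Let $(\lambda,\sigma)$ be a left null vector of a matrix in $\partial_C\Phi(\xi^*)$. Then

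$$F'(u^*)^\top\lambda=0,\qquad\lambda_i=\sigma_iv_i\quad\text{with }v_i\in\partial_C\varphi_i(x_i^*)\ \forall i.$$

From (13) and (5), we get $\lambda=0$, and then $\sigma=0$. This is statement 4.

Finally, statement 4 implies that $\Phi$ has a Lipschitz local inverse [2, Theorem 7.1.1]. Since $u\in\Sigma(p)$ holds if and only if $\Phi(u,F(u)+p)=(-p,0)$, statement 2 follows. □

As an application, consider the Fischer–Burmeister function $\varphi(y,z)=y+z-\sqrt{y^2+z^2}$. We have $\partial_C\varphi(0)=(1,1)+\mathbb B$. The gradient of $\varphi$ is $(1,0)$ at $(0,z)$ for $z>0$, and $(0,1)$ at $(y,0)$ for $y>0$. So (13) holds at every $x^*\in\Gamma$. Since $\varphi^2$ is continuously differentiable, Corollary 2 shows that the Fischer–Burmeister reformulation is metrically regular exactly when (5) holds, for all $n$ and $m$. It is therefore $n$-faithful at $x^*$ if and only if $n\le m$ or $|I_0|\le1$. Its nonzero level sets are branches of hyperbolas, so the assumption $|I_0|\ge2$ cannot be removed from Theorem 2.

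## Conclusion

We have determined all continuous C-mappings for which metric regularity of the slack-variable reformulation (2) is equivalent to the Aubin property of the solution mapping. For square systems and componentwise, locally Lipschitz C-mappings, the exact requirement is the sign condition (13). For $n>m$ and at least two degenerate indices, the requirement is much more restrictive. Every blow-up of a faithful, locally Lipschitz C-mapping must then have level sets made of translates of the linearized complementarity set. In the same situation, no C-mapping with a smooth merit function is faithful. Among such C-mappings, the Fischer–Burmeister function yields metric regularity under the weakest possible condition on the data, namely (5). The rigidity theorem uses Lipschitz continuity, and we have proved its converse only for positively homogeneous C-mappings. In general, the exact criterion is the one in Theorem 1.

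## References

1. Chang, K.-C.: Variational methods for non-differentiable functionals and their applications to partial differential equations. J. Math. Anal. Appl. **80**, 102–129 (1981)
2. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
3. Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R.: Nonsmooth Analysis and Control Theory. Springer, New York (1998)
4. Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
5. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. **6**, 1087–1105 (1996)
6. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
7. Facchinei, F., Fischer, A., Herrich, M.: An LP-Newton method: Nonsmooth equations, KKT systems, and nonisolated solutions. Math. Program. **146**, 1–36 (2014)
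8. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
9. Facchinei, F., Soares, J.: A new merit function for nonlinear complementarity problems and a related algorithm. SIAM J. Optim. **7**, 225–247 (1997)
10. Fischer, A.: A special Newton-type optimization method. Optimization **24**, 269–284 (1992)
11. Fischer, A., Herrich, M., Izmailov, A.F., Solodov, M.V.: Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. Comput. Optim. Appl. **63**, 425–459 (2016)
12. Izmailov, A.F., Kurennoy, A.S.: On regularity conditions for complementarity problems. Comput. Optim. Appl. **57**, 667–684 (2014)
13. Jelitte, M.: Sufficient conditions for Lipschitzian error bounds for complementarity systems. Preprint, Optimization Online (2023)
14. Jongen, H.Th., Rückmann, J.-J., Shikhman, V.: MPCC: Critical point theory. SIAM J. Optim. **20**, 473–484 (2009)
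15. Jongen, H.Th., Rückmann, J.-J., Shikhman, V.: On stability of the feasible set of a mathematical problem with complementarity problems. SIAM J. Optim. **20**, 1171–1184 (2009)
16. Klatte, D., Kummer, B.: Nonsmooth Equations in Optimization: Regularity, Calculus, Methods and Applications. Kluwer, Dordrecht (2002)
17. Rockafellar, R.T., Wets, R.J.B.: Variational Analysis. Springer, Berlin (1998)
18. Sznajder, R., Gowda, M.S.: Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems. Linear Algebra Appl. **223/224**, 695–715 (1995)
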